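\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Inverting Subspace Embeddings Under Nonlinear Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S=\{f(Wz):z\in\R^k\}\subseteq\R^n$ be a subspace under an entrywise nonlinearity. For many $f$, a Gaussian matrix with $O(k\log n)$ rows embeds $S$ with low distortion. Recovering a signal from its embedding is a nonconvex problem, and the known efficient algorithms require random or well-conditioned weights, or a projection oracle. We determine how many measurements \emph{polynomial-time} recovery needs when $W$ is arbitrary and $f$ is monotone.

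The answer depends on the measurement matrix. We give an oblivious random matrix with $O((k+\log\log n)\log n)$ rows that allows efficient exact recovery for every $W$ and every continuous monotone $f$. A variant with $O(k\log^4n)$ rows tolerates noise and model error. For Gaussian matrices the threshold is instead $\sqrt{nk}$. We give an efficient decoder from $\tilde O(\sqrt{nk})$ Gaussian measurements. Under the hypergraph planted clique conjecture, we prove that $n^{-\delta}\sqrt{nk}$ do not suffice, for any $k=n^\alpha$ and any $\delta>0$. This holds even for ReLU, zero-one weights and polynomially small noise.

For deep networks, the same bounds hold with $k$ replaced by the width of the last hidden layer. If one-way functions exist, this replacement is unavoidable.
\end{abstract}

\section{Introduction}

Compressed sensing rests on two facts. A few random linear measurements determine a sparse vector, and an efficient algorithm finds it. Much recent work replaces sparsity by the assumption that the signal is an output of a neural network \cite{bora}. The first fact has been carried over to large classes of networks with arbitrary weights. This paper concerns the second.

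\subsection{Embeddings and Decoders}

A matrix $\Pi\in\R^{m\times n}$ is an \emph{$\epsilon$-embedding} of a set if it preserves the Euclidean norm of each element up to a factor $1\pm\epsilon$. A distribution over matrices is \emph{oblivious} if it depends only on dimensions and accuracy parameters. If $\Pi$ embeds the differences of points of $S$, then minimizing $\norm{\Pi x'-\Pi x}$ over $x'\in S$ recovers any $x\in S$. The embedding property gives no method for carrying out this minimization.

To compare different matrices in the presence of noise, we fix their scale.

\begin{definition}[Noisy Measurements]\label{def:model}
Let $\Pi\in\R^{m\times n}$ be random with $\E\,\Pi^T\Pi=I$. Measurements of $x$ at \emph{noise level} $\nu$ are $y=\Pi x+\eta$, where $\eta\sim\N(0,\frac{\nu^2}{m}I)$ is independent of $\Pi$. The measurements are \emph{Gaussian} if $\Pi$ has i.i.d.\ $\N(0,\frac1m)$ entries.
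\end{definition}

\subsection{Subspaces Under Monotone Transformations}

We study the model of Gajjar and Musco \cite{gm}, the output set of one nonlinear layer:
\begin{equation}\label{eq:S}
S=\{f(Wz):z\in\R^k\},\qquad f(Wz)_i=f_i(\ip{w_i,z}).
\end{equation}
Here $W\in\R^{n\times k}$ is arbitrary, with rows $w_i$, and $1\le k\le n$, $n\ge2$. We assume throughout that each $f_i:\R\to\R$ is nondecreasing. Letting $f_i$ depend on $i$ accounts for biases, and a nonincreasing $f_i$ is handled by negating $w_i$.

A decoder receives $W,f,\Pi$ and $y$. We call it \emph{efficient} if it uses polynomially many arithmetic operations, linear or convex quadratic programs, and calls to $f$. A call returns a value of $f_i$, a value of an antiderivative of $f_i$, or the preimage of an interval, which is again an interval. For ReLU and rational data our decoders run in polynomial time in the usual sense. The letters $C,c$ denote positive absolute constants.

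\subsection{Our Contributions}

Our results are summarized in Table~\ref{tab}. The first shows that efficient exact recovery is possible at essentially the embedding dimension of \cite{gm}, with no assumption on the weights.

\begin{theorem}[Exact Recovery]\label{thm:exact}
For $\delta\in(0,\frac12)$ there are an oblivious random matrix $\Pi$ with
$m=O\big((k+\log\frac{\log n}{\delta})\log n\big)$ rows and an efficient decoder with the following property. For every $W$, every continuous $f$ and every $x\in S$, the decoder, given $\Pi x$, returns $z$ with $f(Wz)=x$ with probability at least $1-\delta$.
\end{theorem}

Appending the rows of $\epsilon\Pi/\norm{\Pi}$ to any $\epsilon$-embedding gives a $2\epsilon$-embedding that can be inverted efficiently. The second result allows noise, signals outside $S$, and discontinuous $f$.

\begin{theorem}[Robust Recovery]\label{thm:robust}
There are an oblivious random matrix $\Pi$ with $m=O(k\log^4n)$ rows and $\E\,\Pi^T\Pi=I$, and an efficient decoder, with the following property. Let $W$ and $f$ be arbitrary, and let $x\in\R^n$ be within distance $\Delta$ of a point of $S$. Given $\Delta$, $\nu$ and measurements of $x$ at noise level $\nu$, the decoder returns, with probability at least $0.9$, a point $z$ with
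\[
\norm{f(Wz)-x}\le \nu+C\sqrt{k\log^3n}\cdot\Delta .
\]
\end{theorem}

These matrices are not Gaussian. Our other two theorems show that this matters, by locating the threshold for efficient recovery from Gaussian measurements.

\begin{theorem}[Gaussian Measurements: Algorithm]\label{thm:gauss}
Suppose each map $z\mapsto f_i(\ip{w_i,z})$ is $L$-Lipschitz and $x=f(Wz^*)$ with $\norm{z^*}\le R$. Let $\rho>0$ and $\ell=\log(n+nLR/\rho)$. Given $L,R,\rho$ and $m\ge C\sqrt{nk}\,\ell^6$ Gaussian measurements of $x$ at noise level $\nu\le\rho$, an algorithm running in time $\mathrm{poly}(n,\ell)$ returns $\hat x\in\R^n$ with $\norm{\hat x-x}\le\rho$ with probability at least $0.9$.
\end{theorem}

The matching lower bound uses a standard assumption from high-dimensional statistics \cite{zx,lz,bb}. Its case $q=2$ is the planted clique conjecture.

\begin{conjecture}[Hypergraph Planted Clique]\label{conj}
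Fix an integer $q\ge2$ and $\gamma\in(0,\frac12)$. Consider the random $q$-uniform hypergraph on $N$ vertices with edge probability $\frac12$, and the same hypergraph with a clique planted on $\lfloor N^{1/2-\gamma}\rfloor$ random vertices. No randomized polynomial-time test distinguishes them with the two error probabilities summing to at most $\frac12$ for all large $N$.
\end{conjecture}

\begin{theorem}[Gaussian Measurements: Hardness]\label{thm:hard}
Assume Conjecture~\ref{conj}. Fix $0<\delta<\alpha<1$ and let $k=\lfloor n^\alpha\rfloor$. There are explicit matrices $W\in\{0,1\}^{n\times k}$ for which no randomized polynomial-time algorithm does the following for all large $n$. For every $x=\ReLU(Wz)$ with $\norm{z}_\infty\le1$, given $m\le n^{-\delta}\sqrt{nk}$ Gaussian measurements at noise level $\nu=n^{-\delta/4}\norm{x}$, it returns $\hat x\in\R^n$ with $\norm{\hat x-x}\le\norm{x}/10$ with probability at least $0.9$.
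\end{theorem}

On these instances $O(k\log n)$ Gaussian measurements suffice given unlimited time \cite{bora}, and $O(k\log^4n)$ measurements from Theorem~\ref{thm:robust} suffice in polynomial time. Since $\alpha$ can be arbitrarily small, the conjecture rules out every bound of the form $\mathrm{poly}(k,\log n)$ for efficient stable recovery from Gaussian measurements.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c|c}
\textbf{Matrix}&\textbf{Model}&\textbf{Rows}&\textbf{Decoder}&\textbf{Reference}\\\hline
Gaussian&ReLU, any $W$&$O(k\log n)$&exhaustive&\cite{bora}\\
Gaussian&ReLU, random $W$&$O(k\log n)$&efficient&\cite{hv,hhhv}\\\hline
Multiscale&continuous monotone, any $W$&$O((k+\log\log n)\log n)$&efficient, exact&Thm.~\ref{thm:exact}\\
Multiscale&monotone, any $W$&$O(k\log^4n)$&efficient, robust&Thm.~\ref{thm:robust}\\
Gaussian&Lipschitz monotone, any $W$&$\tilde O(\sqrt{nk})$&efficient&Thm.~\ref{thm:gauss}\\
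Gaussian&ReLU, worst-case $W$&$n^{-\delta}\sqrt{nk}$&none efficient&Thm.~\ref{thm:hard}
\end{tabular}
\caption{Recovery in the model \eqref{eq:S} with constant success probability. The notation $\tilde O$ hides powers of $\log(n+nLR/\rho)$. The last row assumes Conjecture~\ref{conj}.}\label{tab}
\end{table}

\subsection{Applications}

The range of a deep network with a monotone output activation lies in a set of the form \eqref{eq:S}, where $k$ is the width $w$ of the last hidden layer. Our decoders therefore apply to such networks with $w$ in place of $k$. In Section~\ref{sec:deep} we show that, for worst-case weights, efficient decoders can gain essentially nothing from the earlier layers.

\subsection{Related Work}

\paragraph{Embeddings.} Bora et al.\ \cite{bora} proved embedding and recovery bounds for ReLU networks and Lipschitz maps. Gajjar and Musco \cite{gm} gave weight-independent bounds for one smooth layer. Scott, Plan and Y{\i}lmaz \cite{spy} recently proved exact recovery for ReLU networks with a sigmoid output. The recovery guarantees in these works assume an approximate global minimizer of a nonconvex objective.

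\paragraph{Algorithms.} Efficient recovery is known for expansive networks with random-like weights \cite{hv,hhhv,drz}, and for models equipped with a projection oracle \cite{sh}. Projection onto $S$ is NP-hard already for the step function \cite{abss}. Lei et al.\ \cite{lei} observed that one ReLU layer can be inverted by linear programming when its whole output is seen, and that two layers are NP-hard to invert. We know of no earlier efficient decoder for \eqref{eq:S} with arbitrary $W$ and $\mathrm{poly}(k,\log n)$ oblivious measurements.

\paragraph{Computational gaps.} Designed measurements are known to help algorithms elsewhere. Spatial coupling does so for i.i.d.\ priors \cite{djm}. Nested measurements \cite{br} avoid the quadratic loss that convex methods suffer on sparse low-rank matrices \cite{oymak}. Statistical query lower bounds are known for the related problem of learning halfspaces with random label noise \cite{ddkwz}.

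\paragraph{Techniques.} Theorems~\ref{thm:exact} and~\ref{thm:robust} combine geometric subsampling \cite{iw} and CountSketch \cite{ccf} with sampling arguments for linear constraints \cite{hw,clarkson,bhmz}. Theorem~\ref{thm:gauss} applies continuous exponential weights \cite{hak} to the matching loss of \cite{ahw}, rescaled at each step by the width of the current distribution. Related density updates appear in \cite{bv,lps}. The error of GLMtron \cite{kkks} grows polynomially with $LR$, and the rescaling removes this dependence. Theorem~\ref{thm:hard} starts with the Bernoulli-to-Gaussian conversion of \cite{mw,bbh}. Its main step produces a negatively spiked Gaussian sample with fewer rows than columns. Brennan and Bresler \cite{bb} produce negative spikes by a different method when there are many more rows than columns. Orthonormalization is also used in the reduction of \cite{bh}, which goes from spiked covariance to spiked Wigner matrices.

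\section{Exact Recovery}\label{sec:exact}

Let $J=\lceil\log_2n\rceil$ and $H=J+1$. Draw independent sets $I_0,\dots,I_J\subseteq[n]$, where $I_j$ contains each index independently with probability $2^{-j}$. In particular $I_0=[n]$.

The decoder works from $I_J$ down to $I_0$. Once it knows $x$ on $I_j$, it fits those coordinates, which is a convex problem. The fit is wrong on only about $k$ coordinates of $I_{j-1}$, and sparse recovery corrects them.

Fix $x\in S$ and a continuous $f$. For $U\subseteq[n]$, the equations $f_i(\ip{w_i,z})=x_i$, $i\in U$, define a nonempty closed polyhedron. Let $z(U)$ be its point of least norm, and let $D(U)=\{i:f(Wz(U))_i\ne x_i\}$. The next lemma is the stable compression argument of \cite{bhmz}.

\begin{lemma}\label{lem:stable}
For $j\ge1$ and $V>0$, we have $\Pr[\,|D(I_j)|>2^{j+1}V\,]\le4^ke^{-V}$.
\end{lemma}
\begin{proof}
By optimality, $z(U)$ is a nonnegative combination of the inward normals of its active constraints. By Carath\'eodory's theorem, $k$ of them suffice. Hence there is $U_0\subseteq U$ with $|U_0|\le k$ such that $z(U')=z(U)$ whenever $U_0\subseteq U'\subseteq U$.

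Generate $I_j$ as the union of $2k$ independent samples of rate $q$, where $(1-q)^{2k}=1-2^{-j}$. For $T\subseteq[2k]$, let $U_T$ be the union of the samples indexed by $T$. By the previous paragraph, $z(I_j)=z(U_T)$ for some $T$ of size $k$. For this $T$, the set $D(U_T)=D(I_j)$ misses the other $k$ samples. For a fixed $T$, those samples are independent of $U_T$, and they miss a given set $D$ with probability $(1-2^{-j})^{|D|/2}\le\exp(-2^{-j-1}|D|)$. A union bound over at most $4^k$ sets $T$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $V=\lceil k\ln4+\ln(2H/\delta)\rceil$. The measurements are
\[
\sum_{i\in I_j}i^a x_i,\qquad 0\le j\le J,\quad 0\le a<16V,
\]
so $m=16VH$. A vector with at most $8V$ nonzero entries can be computed from its first $16V$ such sums by Prony's method, that is, by Reed--Solomon syndrome decoding.

Put $z_{J+1}=0$ and $z_j=z(I_j)$, and let $D_{j}$ be the support of $x-f(Wz_{j})$. We have $|D_{j+1}|\le2^{j+2}V$ except with probability $4^ke^{-V}$. This is Lemma~\ref{lem:stable} for $j<J$, and it is trivial for $j=J$. Since $I_j$ is independent of $D_{j+1}$, the size of $D_{j+1}\cap I_j$ then has conditional mean at most $4V$. By Chernoff's bound it exceeds $8V$ with probability at most $e^{-V}$. The total failure probability over all levels is at most $H(4^k+1)e^{-V}\le\delta$.

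Suppose no failure occurs. Given $z_{j+1}$, the decoder subtracts the level-$j$ measurements of $f(Wz_{j+1})$ from those of $x$. It recovers the sparse difference on $I_j$, and so learns $x$ on $I_j$. It then computes $z_j$ by quadratic programming. Since $I_0=[n]$, we have $f(Wz_0)=x$.
\end{proof}

\section{Robust Recovery}\label{sec:robust}

To tolerate errors we replace the equations by inequalities, with a tolerance that grows as the samples get denser. The residual is no longer sparse, but we can bound the number of its entries at each magnitude.

\paragraph{The matrix.} Keep $I_0,\dots,I_J$ as above. Let $V=\lceil Ck\log n\rceil$, $P=\lceil C\log n\rceil$ and $b=30000\,VH$. For each level $j$ and repetition $a\in[P]$, draw independent uniformly random functions $h_{ja}:[n]\to[b]$ and $\varepsilon_{ja}:[n]\to\{\pm1\}$. Define
\[
(\Pi x)_{j,a,\beta}=\sqrt{\frac{2^j}{HP}}\sum_{i\in I_j:\ h_{ja}(i)=\beta}\varepsilon_{ja}(i)\,x_i .
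\]
Then $m=HPb=O(k\log^4n)$ and $\E\,\Pi^T\Pi=I$.

\paragraph{The decoder.} Let $\tau=60(\nu/\sqrt b+\sqrt H\Delta)$ and $\tau_j=2^{-j/2}\tau$. Start with $z_{J+1}=0$ and no constraints. For $j=J,\dots,0$:
\begin{enumerate}\itemsep0em
\item For each $i\in I_j$, take the median over $a\in[P]$ of the estimates
\begin{equation}\label{eq:est}
f(Wz_{j+1})_i+\varepsilon_{ja}(i)\sqrt{HP/2^j}\,\big(y-\Pi f(Wz_{j+1})\big)_{j,a,h_{ja}(i)}.
\end{equation}
If $\tau>0$, round it to the nearest multiple of $\tau_j$. Call the result $\tilde x_{ji}$.
\item Add the constraints $|f_i(\ip{w_i,z})-\tilde x_{ji}|\le\tau_j$ for $i\in I_j$.
\item Let $z_j$ be a point satisfying all constraints so far. Stop if there is none.
\end{enumerate}
The output is $z_0$. By monotonicity each constraint confines $\ip{w_i,z}$ to an interval, so step~3 is a linear feasibility problem. The rounding only serves to keep bit lengths bounded.

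\medskip
Write $x=x^*+e$ with $x^*=f(Wz^*)$ and $\norm{e}\le\Delta$. Put $r(z)=x^*-f(Wz)$ and
\[
D_l(z)=\{i:|r(z)_i|>2\tau_l\}.
\]
These sets increase with $l$. Call $z$ \emph{$j$-good} if $|D_l(z)|\le2^lV$ for all $l$ with $j\le l\le J$. Every $z$ is $(J+1)$-good.

\begin{lemma}\label{lem:net}
With probability at least $0.99$, for every $l$ and every $z$, if $D_l(z)\cap I_l=\emptyset$ then $|D_l(z)|\le2^lV$. Moreover, for $j\le J$, every $j$-good $z$ satisfies
\begin{equation}\label{eq:energy}
\sum_{i\notin D_j(z)}r(z)_i^2\le8VH\tau^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $i\notin D_l(z)$ exactly when $\ip{w_i,z}$ lies in a fixed interval. So $D_l(z)$ is constant on each face of an arrangement of at most $2n$ hyperplanes in $\R^k$. There are at most $\sum_{t\le k}2^t\binom{2n}{t}\le(4n+1)^k$ faces. A fixed set of size greater than $2^lV$ misses $I_l$ with probability at most $e^{-V}$, and a union bound proves the first claim.

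For $j\le l<J$, the indices in $D_{l+1}(z)\setminus D_l(z)$ contribute at most $2^{l+1}V\cdot4\tau_l^2=8V\tau^2$ to \eqref{eq:energy}. Those outside $D_J(z)$ contribute at most $4n\tau_J^2\le4\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Fix $j$ and write $r=r(z_{j+1})$. The estimate \eqref{eq:est} differs from $x^*_i$ by the sum of three terms:
\begin{itemize}\itemsep0em
\item a \emph{collision term}, the signed sum of $r_{i'}$ over the other $i'\in I_j$ with $h_{ja}(i')=h_{ja}(i)$;
\item a \emph{noise term} with law $\N(0,2^{-j}\nu^2/b)$;
\item a \emph{model term} $\pm\sqrt{HP/2^j}\,(\Pi e)_{j,a,h_{ja}(i)}$.
\end{itemize}

\paragraph{Collisions and noise.} Condition on the matrix and noise at levels above $j$. These determine $z_{j+1}$ and are independent of level $j$. Suppose $z_{j+1}$ is $(j+1)$-good. Call the indices in $D_{j+1}(z_{j+1})$ heavy and the others light. When $j=J$, call all indices heavy.

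There are at most $2^{j+1}V$ heavy indices. Each light index has $r_i^2\le2\tau_j^2$, and these values sum to at most $8VH\tau^2$ by \eqref{eq:energy}. By Chernoff's bound, except with probability $2e^{-2V/3}$, the set $I_j$ contains at most $4V$ heavy indices and its light indices have $\sum r_i^2\le16VH\tau_j^2$.

Fix such an $I_j$ and an index $i\in I_j$. In one repetition, $i$ collides with a heavy index with probability at most $4V/b$. By Chebyshev's inequality, the light collisions exceed $\tau_j/6$ in magnitude with probability at most $576VH/b$, and the noise term does so with probability at most $0.01$. (If $\tau=0$, both vanish.) These probabilities sum to less than $0.1$, and the repetitions are independent. So, except with probability $e^{-P/50}$, at most $P/5$ repetitions have a collision or noise term larger than $\tau_j/6$.

For large $C$, the failure probabilities in this step sum to at most $0.01$ over all $i$ and $j$.

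\paragraph{Model error.} Since $\E\norm{\Pi e}^2\le\Delta^2$, we have $\norm{\Pi e}^2\le20\Delta^2$ with probability at least $0.95$. If $\Delta=0$ the model terms vanish. Otherwise, for every $i$ and $j$, the number of repetitions with a model term larger than $\tau_j/6$ is then at most $720HP\Delta^2/\tau^2\le P/5$.

\paragraph{Induction.} Assume none of these failures occurs and the event of Lemma~\ref{lem:net} holds. This has probability at least $0.9$. Suppose $z_{j+1}$ is $(j+1)$-good and $|\tilde x_{li}-x_i^*|\le\tau_l$ for all $l>j$ and $i\in I_l$. For each $i\in I_j$, at least $3P/5$ of the estimates \eqref{eq:est} are within $\tau_j/2$ of $x_i^*$. Hence $|\tilde x_{ji}-x_i^*|\le\tau_j$ as well.

It follows that $z^*$ satisfies all constraints, so $z_j$ exists. The constraints give $|r(z_j)_i|\le2\tau_l$ for all $l\ge j$ and $i\in I_l$. By Lemma~\ref{lem:net}, $z_j$ is $j$-good.

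Finally, $D_0(z_0)$ is empty because $I_0=[n]$. So \eqref{eq:energy} gives
\[
\norm{f(Wz_0)-x^*}\le\sqrt{8VH}\,\tau\le\nu+170H\sqrt V\Delta .
\]
Adding $\norm{e}\le\Delta$ completes the proof.
\end{proof}

\subsection{Example Nonlinearities}

\paragraph{Monotone activations.} Theorems~\ref{thm:exact}--\ref{thm:gauss} cover ReLU, Leaky ReLU, Sigmoid, Tanh, ArcTan, SoftPlus, SoftSign, SQNL and ELU, with arbitrary biases. Theorems~\ref{thm:exact} and~\ref{thm:robust} place no restriction on how saturated the neurons are.

\paragraph{Binary step.} Theorem~\ref{thm:robust} also covers the step function. For $x\in\{0,1\}^n$, the squared distance to $S$ is then the least number of points misclassified by a halfspace. This is NP-hard to approximate within any constant factor \cite{abss}. So the coefficient of $\Delta$ cannot be made constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\paragraph{Gaussian activation.} The function $e^{-t^2}$ is not monotone. However, $e^{-(\ip{w_i,z}+b_i)^2}$ is a monotone function of a linear form in the matrix $(z,1)(z,1)^T$. The signal can therefore be recovered with $\binom{k+2}{2}$ in place of $k$.

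\section{Recovery from Gaussian Measurements}\label{sec:gauss}

Suppose we know $x$ to within distance $\rho$. A fresh batch of $m$ Gaussian measurements essentially reveals $x$ plus white noise of variance $\rho^2/m$ per coordinate. To halve the error with $m\approx\sqrt{nk}$, we need a denoiser whose squared error is about $\sqrt{nk}$ times the noise variance, however small that variance is.

We use three facts due to Lov\'asz and Vempala \cite{lv1,lv2}.
\begin{enumerate}\itemsep0em
\item[(F1)] Linear images of log-concave distributions are log-concave. A real log-concave variable $U$ with standard deviation $\varsigma$ has density at most $1/\varsigma$.
\item[(F2)] Such a variable satisfies $\Pr[\,|U-\E U|>t\varsigma\,]\le e^{1-t}$.
\item[(F3)] Consider a density on a ball of radius $R$ in $\R^k$ whose logarithm is concave, $M$-Lipschitz, and computable up to an additive constant. It can be sampled to within total variation distance $\gamma$ in time $\mathrm{poly}(k,\log(2+MR),1/\gamma)$.
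\end{enumerate}

\begin{lemma}[Denoising]\label{lem:denoise}
Let $x=f(Wz^*)$ be as in Theorem~\ref{thm:gauss}. Let $\sigma>0$, $\delta\in(0,\frac12)$ and $B=\log(n+nLR/\sigma)$. Given $\sigma$ and $h\sim\N(x,\sigma^2I)$, one can compute $\hat x$ in time $\mathrm{poly}(n,B,1/\delta)$ such that, with probability at least $1-\delta$,
\[
\norm{\hat x-x}^2\le C\delta^{-1}\log(n/\delta)\,\sigma^2\sqrt{nkB}.
\]
\end{lemma}
\begin{proof}
Coordinates with $w_i=0$ are known. For the others, rescale so that $\norm{w_i}=1$ and $f_i$ is $L$-Lipschitz. Write $u_i^*=\ip{w_i,z^*}$.

\paragraph{Clipping.} Adding and subtracting a fresh $\N(0,\sigma^2I)$ vector turns $h$ into two independent samples $h',h''\sim\N(x,2\sigma^2I)$. Let $\Lambda=C\sigma\sqrt{\log(n/\delta)}$. With probability at least $1-\delta/3$, both are within $\Lambda$ of $x$ in every coordinate. Condition on this event and on $h'$. The errors $\xi_i=h''_i-x_i$ remain independent with mean zero.

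Let $\phi_i$ be $f_i$ with its values clipped to $[h'_i-\Lambda,h'_i+\Lambda]$. It is nondecreasing and $L$-Lipschitz, with $\phi_i(u_i^*)=x_i$ and $|\phi_i-h''_i|\le3\Lambda$ everywhere.

\paragraph{Algorithm.} Put $\lambda=\min\{\frac12,\sqrt{kB/n}\}$ and $\varsigma_0=\Lambda/(nL)$. Let $p_0$ be the uniform density on the ball of radius $R$. For $i=1,\dots,n$, let $U_i=\ip{w_i,z}$ with $z\sim p_{i-1}$, and let $\varsigma_i$ be its standard deviation. Find $q_i$ and $s_i$ with
\begin{equation}\label{eq:qs}
\Pr[U_i\le q_i]\ge\tfrac13,\qquad \Pr[U_i\ge q_i]\ge\tfrac13,\qquad \varsigma_i+\varsigma_0\le s_i\le2(\varsigma_i+\varsigma_0).
\end{equation}
Output $\hat x_i=\phi_i(q_i)$, and update
\[
p_i(z)\propto p_{i-1}(z)\,e^{-\lambda\psi_i(\ip{w_i,z})},\qquad
\psi_i(u)=\frac1{3\Lambda s_i}\int_0^u(\phi_i(v)-h''_i)\,dv .
\]
Each $\psi_i$ is convex and $(1/s_i)$-Lipschitz. So $\log p_i$ is concave and $M$-Lipschitz on the ball, with $M=n/\varsigma_0$.

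By (F2) and (F3), the empirical median and variance of $\mathrm{poly}(n/\delta)$ samples give \eqref{eq:qs} at all steps, except with probability $\delta/3$. For the analysis, replace any failed estimates by exact values. Then \eqref{eq:qs} always holds, and $p_{i-1},q_i,s_i$ are independent of $\xi_i$.

\paragraph{One step.} We show that an error in coordinate $i$ raises the expected log-density at $z^*$. Write $\E_U$ for expectation over $U_i$ alone. The variable $X=\psi_i(U_i)-\E_U\psi_i(U_i)$ has mean zero and satisfies $|X|\le1+|U_i-\E_U U_i|/\varsigma_i$. By (F2), $\E_Ue^{-\lambda X}\le1+\lambda^2\E_U[X^2e^{|X|/2}]\le e^{C\lambda^2}$. Therefore
\[
\log\frac{p_i(z^*)}{p_{i-1}(z^*)}\ge\lambda\big(\E_U\psi_i(U_i)-\psi_i(u_i^*)\big)-C\lambda^2 .
\]
The right side is affine in $\xi_i$. Its average over $\xi_i$ is
\begin{equation}\label{eq:drift}
\frac{\lambda}{3\Lambda s_i}\E_U\Phi_i(U_i)-C\lambda^2,\qquad\text{where }\ \Phi_i(u)=\int_{u_i^*}^u(\phi_i(v)-x_i)\,dv\ge0 .
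\end{equation}

Let $d_i=|\hat x_i-x_i|$. Assume $q_i\ge u_i^*$, as the other case is symmetric. Since $\phi_i$ is monotone and $L$-Lipschitz, for $u\ge q_i$ we have
\[
\Phi_i(u)\ge\frac{d_i^2}{2L}+d_i(u-q_i).
\]
By \eqref{eq:qs} and (F1), $\Pr[U_i\ge q_i+\varsigma_i/6]\ge\frac16$. Thus $\E_U\Phi_i(U_i)\ge d_i^2/(6L)+d_i\varsigma_i/36$. If $d_i\ge\Lambda/n=L\varsigma_0$, this is at least $d_i(\varsigma_0+\varsigma_i)/36\ge d_is_i/72$. In all cases, \eqref{eq:drift} is at least
\[
\frac{\lambda}{216\Lambda}\Big(d_i-\frac\Lambda n\Big)-C\lambda^2 .
\]

\paragraph{Summation.} Shrink the ball towards $z^*$ by the factor $1/(1+2MR)$. On the resulting set $p_n\ge p_n(z^*)/e$. Since $p_n$ integrates to one,
\[
\log\frac{p_n(z^*)}{p_0(z^*)}\le1+k\log(1+2MR)\le CkB .
\]
Summing over the steps gives $\E\sum_id_i\le C\Lambda(kB/\lambda+\lambda n+1)$. If $\lambda<\frac12$, this is at most $C\Lambda\sqrt{nkB}$. If $\lambda=\frac12$, the same bound follows from $d_i\le2\Lambda$. Finally $\norm{\hat x-x}^2\le2\Lambda\sum_id_i$, and we apply Markov's inequality with failure probability $\delta/3$.
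\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Start from $x^{(0)}=f(0)$, which is within $\rho_0=\sqrt nLR$ of $x$. We may assume $\rho_0>\rho$. Let $T=\lceil\log_2(\rho_0/\rho)\rceil=O(\ell)$ and $\rho_t=2^{-t}\rho_0$. Take $T$ disjoint batches of $m_0=\lceil C_1\sqrt{nk}\,\ell^5\rceil$ measurements. It suffices to show that for $t<T$, one fresh batch improves an estimate $x^{(t)}$ of error at most $\rho_t$ to one of error at most $\rho_t/2$, except with probability $1/(10T)$.

Let $r=x-x^{(t)}$. After subtracting and rescaling, the batch consists of a standard Gaussian matrix $A\in\R^{m_0\times n}$ and the vector $b=Ar+\xi$, where $\xi\sim\N(0,\nu^2I)$. Put $K=C_2T^2$ and $\sigma^2=K\rho_t^2/m_0$. With a fresh standard Gaussian vector $g$, form
\[
h=x^{(t)}+\frac{A^Tb}{m_0}+\sqrt{\sigma^2-\norm{b}^2/m_0^2}\;g ,
\]
and declare failure if the square root is undefined.

Let $v^2=\norm{r}^2+\nu^2\le2\rho_t^2$. If $v=0$, then $h\sim\N(x,\sigma^2I)$. Otherwise, given $b$, the rows of $A$ are independent with laws $\N(b_jr/v^2,\,I-rr^T/v^2)$. Let $\beta=\norm{b}^2/(m_0v^2)$, so that $\E\beta=1$ and $\E|\beta-1|\le\sqrt{2/m_0}$. Except with probability $4/K$ we have $\beta\le K/4$. In that case the square root is defined and
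\[
h\mid b\ \sim\ \N\Big(x+(\beta-1)r,\ \sigma^2I-\frac{\beta}{m_0}rr^T\Big).
\]
This differs from $\N(x,\sigma^2I)$ only along $r$. There the mean is shifted by at most $|\beta-1|\sqrt{m_0/K}\cdot\sigma$, and the variance is reduced by a fraction at most $\beta/K$. Averaging over $b$, the law of $h$ is within total variation distance $C/\sqrt K$ of $\N(x,\sigma^2I)$. For large $C_2$ this is at most $1/(20T)$.

Apply Lemma~\ref{lem:denoise} to $h$ with $\delta=1/(20T)$. Here $B=O(\ell)$, so the squared error is $O(\ell^{9/2}\sqrt{nk}\,\rho_t^2/m_0)$. For large $C_1$ this is at most $\rho_t^2/4$.
\end{proof}

\section{Hardness for Gaussian Measurements}\label{sec:hard}

A hypergraph gives a very noisy view of its planted clique, whereas Theorem~\ref{thm:hard} concerns measurements with little noise. We bridge this gap by hiding the clique in one of many identically distributed blocks of the signal. The noise can be small relative to the whole signal and large relative to one block. By symmetry, a decoder must still recover the hidden block.

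What remains is to simulate Gaussian measurements of a vector that we do not know. Given their outcomes, the rows of the matrix must have slightly reduced variance in the direction of that vector. We create this effect from a noisy copy of its outer product. As is customary, we describe the reduction with real numbers; see \cite{mw} for discretization.

\begin{lemma}[Simulation]\label{lem:sim}
Let $u\in\R^p$ be an unknown unit vector, and let $0<\theta\le\frac12$. Suppose we are given
\[
h=\lambda u+g,\qquad Y=\lambda'uu^T+G,
\]
where $g\in\R^p$ and $G\in\R^{p\times p}$ are independent with i.i.d.\ $\N(0,1)$ entries. Suppose $\lambda\ge2\sqrt{m\theta}$ and $\lambda'\ge2\theta\sqrt p$ are known. Then in polynomial time we can sample a pair within total variation distance $C(\theta+m\theta/\sqrt p+e^{-cm})$ of
\[
(A,\ b=Au+\xi),\qquad A\in\R^{m\times p}\text{ standard Gaussian},\quad \xi\sim\N\big(0,(\theta^{-1}-1)I\big).
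\]
Without $Y$, we can achieve distance $C(\theta\sqrt m+e^{-cm})$.
\end{lemma}
\begin{proof}
The strengths $\lambda$ and $\lambda'$ can be lowered at will by mixing in fresh Gaussian noise.

In the target distribution $b\sim\N(0,\theta^{-1}I)$ and $A=\theta bu^T+G_\theta$. Here $G_\theta$ is independent of $b$ and has i.i.d.\ rows with law $\N(0,I-\theta uu^T)$. With $\bar b=b/\norm{b}$, rotation invariance lets us write
\[
A=\bar b\,\big(\theta\norm{b}u+g_\theta\big)^T+(I-\bar b\bar b^T)G_\theta,
\]
where $g_\theta\sim\N(0,I-\theta uu^T)$ is independent of $G_\theta$.

We draw $b$ ourselves. Except with probability $e^{-cm}$, we have $\theta\norm{b}\le2\sqrt{m\theta}\le\lambda$. We lower the strength of $h$ to $\theta\norm{b}$ and use it in place of $\theta\norm{b}u+g_\theta$. This costs $O(\theta)$ in total variation. It remains to approximate $G_\theta$.

\paragraph{Case 1: $Y$ is unavailable, or $m\ge p/16$.} Use a standard Gaussian matrix. The Kullback--Leibler divergence of $G_\theta$ from it is $\frac m2(-\theta-\ln(1-\theta))\le m\theta^2/2$. By Pinsker's inequality the distance is at most $\theta\sqrt m/2$. When $m\ge p/16$, this is at most $2m\theta/\sqrt p$.

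\paragraph{Case 2: $m<p/16$.} Let $t=1-\sqrt{1-2\theta}$, so that $t-t^2/2=\theta$ and $t\le2\theta$. Lower the strength of $Y$ to $t\sqrt p$, and again write $G$ for its noise. Draw a standard Gaussian $G_1\in\R^{m\times p}$, let $Q=(G_1G_1^T)^{-1/2}G_1$, and output
\[
\widehat G=\frac{G_1-QY}{\sqrt2}=\frac{G_1-G_2-t\sqrt p\,(Qu)u^T}{\sqrt2},\qquad G_2=QG .
\]
The rows of $Q$ are orthonormal, so $G_2$ is standard Gaussian and independent of $G_1$. Compare $\widehat G$ with
\[
\widetilde G=\frac{G_1-G_2-t\,(G_1u)u^T}{\sqrt2}.
\]
The rows of $\widetilde G$ are i.i.d.\ centered Gaussians with covariance $\frac12\big((I-tuu^T)^2+I\big)=I-\theta uu^T$. Thus $\widetilde G$ has exactly the law of $G_\theta$.

Given $G_1$, both $\widehat G$ and $\widetilde G$ have independent Gaussian entries of variance $\frac12$, and only their means differ. Their conditional total variation distance is at most $\frac t2\norm{\sqrt p\,Qu-G_1u}$. Except with probability $Ce^{-cm}$, we have $\norm{G_1u}\le2\sqrt m$ and all singular values of $G_1$ lie within $2\sqrt m$ of $\sqrt p$ \cite{ds}. On this event $\norm{\sqrt p\,(G_1G_1^T)^{-1/2}-I}\le4\sqrt{m/p}$. So the conditional distance is at most $4tm/\sqrt p\le8m\theta/\sqrt p$.
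\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose such a decoder exists. Since rows can be discarded, we may take $m=\lfloor n^{-\delta}\sqrt{nk}\rfloor$. Put $r=\lceil10/\delta\rceil$ and $\gamma=\delta/10$. We refute Conjecture~\ref{conj} for $q=2r$. Implied constants may depend on $\alpha$ and $\delta$.

\paragraph{The weights.} Let
\[
N=\lfloor(n/k)^{1/r}\rfloor,\quad B=\lfloor k/N\rfloor,\quad \kappa=\lfloor(N+r)^{1/2-\gamma}\rfloor-r,\quad p=\tbinom Nr,\quad s=\tbinom\kappa r .
\]
Every large $N$ arises from some $n=N^{O(1)}$. Let $W_0\in\{0,1\}^{p\times N}$ have as rows the indicator vectors of the $r$-subsets of $[N]$. Let $W$ be block diagonal with $B$ copies of $W_0$, padded with zeros. This is possible since $Bp\le n$ and $BN\le k$.

For a $\kappa$-set $K\subseteq[N]$, let $z_v=1/r$ for $v\in K$ and $z_v=-1$ otherwise. Then $\ReLU(W_0z)$ is the indicator of the $r$-subsets of $K$. Write it as $\sqrt s\,u_K$ with $\norm{u_K}=1$. Our signals are $x=\sqrt s\,(u_{K_1},\dots,u_{K_B},0)$ for independent uniform $\kappa$-sets $K_j$. Multiplied by $\sqrt{m/s}$, their measurements are
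\begin{equation}\label{eq:blocks}
\sum_{j=1}^BA_ju_{K_j}+\xi,\qquad \xi\sim\N\big(0,(\theta^{-1}-1)I\big),\qquad \theta=\frac1{1+Bn^{-\delta/2}},
\end{equation}
where the $A_j$ are independent standard Gaussian matrices. Using $N\le n^{\delta/10}$, $p=\Theta(n/k)$ and $\delta<\alpha$, we get
\begin{equation}\label{eq:params}
\theta=O(n^{-0.4\delta}),\qquad m\theta=O(n^{-0.4\delta}\sqrt p),\qquad s=\Theta(p^{1/2-\gamma})=\Omega(n^{-0.1\delta}\sqrt p).
\end{equation}

\paragraph{From edges to Gaussians.} The input is a $2r$-uniform hypergraph on $N+r$ vertices, which may have a planted clique of size $\kappa+r$. We run the procedure below for every $r$-set $T$ of vertices, and report a clique if any run accepts.

Relabel the vertices outside $T$ as $[N]$. For $U\subseteq[N]$ with $r\le|U|\le2r$, let $e_U$ indicate whether $U$, together with the first $2r-|U|$ vertices of $T$, is an edge. In the null case these bits are independent and fair. In the planted case, consider the run in which $T$ is a uniformly random $r$-subset of the clique. The rest of the clique is then a uniform $\kappa$-set $K\subseteq[N]$. We have $e_U=1$ for $U\subseteq K$, and the other bits are independent and fair.

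Let $\mu=1/\log N$, and let $\varphi_a$ be the density of $\N(a,1)$. Replace each bit $1$ by a sample from $\varphi_\mu$. Replace each bit $0$ by a sample from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection sampling. A fair bit then has an image whose total variation distance from $\N(0,1)$ is at most
\[
\int(\varphi_\mu-2\varphi_0)_+\le\Pr[\N(\mu,1)>(\ln2)/\mu]=N^{-\omega(1)}.
\]

Next let $c_r=3^{2r}+2$. Split each variable into $c_r$ copies by adjoining $c_r-1$ fresh standard Gaussians and applying an orthogonal matrix with constant positive first column. The copies are independent, with mean $\mu'=\mu/\sqrt{c_r}$ if $U\subseteq K$ and mean $0$ otherwise.

For each $r$-set $U$, take two copies as the entries $h_U$ and $h'_U$. For each ordered pair of $r$-sets, take an unused copy of the variable for $U\cup U'$ as $Y_{U,U'}$. Up to distance $N^{-\omega(1)}$, this yields
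\[
h=\lambda u_K+g,\qquad h'=\lambda u_K+g',\qquad Y=\lambda'u_Ku_K^T+G,\qquad \lambda=\mu'\sqrt s,\quad\lambda'=\mu's,
\]
with independent standard Gaussian noise. In the null case only the noise is present.

\paragraph{The test.} By \eqref{eq:params}, Lemma~\ref{lem:sim} applies to $h$ and $Y$ with error $o(1)$. Let $(A,b)$ be its output. Choose $j_0\in[B]$ uniformly and set $A_{j_0}=A$. Draw $A_j$ and $K_j$ for $j\ne j_0$, and draw Gaussian columns for the padding. Give the decoder this matrix and the vector $b+\sum_{j\ne j_0}A_ju_{K_j}$, with the scaling undone. Stop the decoder if it exceeds its time bound. Let $\sqrt s\,\hat u$ be block $j_0$ of its answer. Accept if $\hat u\ne0$ and $\ip{h',\hat u}/\norm{\hat u}\ge\lambda/2$.

In the null case $\hat u$ is independent of $h'$. Each run accepts with probability at most $e^{-\lambda^2/8}+N^{-\omega(1)}=N^{-\omega(1)}$. So with probability $1-o(1)$ no run accepts.

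In the planted case, up to distance $o(1)$, the decoder sees \eqref{eq:blocks} with $K_{j_0}=K$. In that experiment $j_0$ is independent of the signal and of the decoder's input. When the decoder succeeds, the squared errors of its $B$ normalized blocks sum to at most $B/100$. At most a quarter of them can then exceed $1/25$. Hence $\norm{\hat u-u_K}\le\frac15$ with probability at least $0.9\cdot\frac34-o(1)$. On that event $\ip{u_K,\hat u}/\norm{\hat u}\ge0.9$, and the run accepts with probability $1-o(1)$.

The two error probabilities sum to at most $0.325+o(1)$, contradicting Conjecture~\ref{conj}.
\end{proof}

A smaller polynomial gap follows from the conjecture for graphs alone.

\begin{corollary}
Assume the planted clique conjecture, and fix $\delta>0$. No polynomial-time algorithm recovers every signal $x=\ReLU(Wz)$, for all integer $W$, to error $\norm{x}/10$ with probability $0.9$ from $k^{4/3-\delta}$ Gaussian measurements. This holds even when $n\le k^3$ and $\nu\le k^{-\Omega(\delta)}\norm{x}$.
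\end{corollary}
\begin{proof}
Take $\gamma=\min\{\delta/4,0.1\}$, $r=2$, $\kappa=\lfloor N^{1/2-\gamma}\rfloor$ and $B=N$. Let the row of $W_0$ indexed by $\{v,v'\}$ be $(v^a+v'^a)_{0\le a\le2\kappa}$. If $z$ lists the coefficients of the polynomial $\frac12-2\prod_{v\in K}(X-v)^2$, then again $\ReLU(W_0z)=\sqrt s\,u_K$. Here $n=N\binom N2$ and $N\le k=N(2\kappa+1)\le N^{3/2}$.

Let $\nu=N^{-\gamma}\norm{x}$ and $m=\lfloor N^{2-5\gamma}\rfloor\ge k^{4/3-\delta}$. Then $\theta\le N^{2\gamma-1}$, so $\theta\sqrt m\to0$ and $m\theta=o(s/\log^2N)$. Build $h$ and $h'$ directly from the edges of the graph, use Lemma~\ref{lem:sim} without $Y$, and apply the same test.
\end{proof}

\section{Application: Deep Generative Models}\label{sec:deep}

Let $F:\R^k\to\R^n$ be a network of any depth, with a monotone output activation and a last hidden layer of width $w\le n$. Treating that layer as the latent vector, Theorem~\ref{thm:robust} recovers its outputs efficiently from $O(w\log^4n)$ measurements. The recovered vector need not lie in the range of $F$. If the output layer is Lipschitz and the hidden values are bounded, Theorem~\ref{thm:gauss} does the same from $\tilde O(\sqrt{nw})$ Gaussian measurements.

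\subsection{Optimality for Deep Networks}

Typically $k\ll w$. Nevertheless, the dependence on $w$ is necessary, even for matrices tailored to the network.

\begin{theorem}[Deep Networks]\label{thm:deep}
Assume one-way functions exist. Fix $0<\alpha\le\beta<1$, and let $k=\lfloor n^\alpha\rfloor$ and $w=\lfloor n^\beta\rfloor$. For each statement below there are polynomial-size ReLU networks $F$, with $k$ inputs and last hidden width $w$, for which it holds.
\begin{enumerate}\itemsep0em
\item Let $\Pi$ be efficiently samplable, possibly depending on $F$, with $\E\norm{\Pi}_{\mathrm{Frob}}^2\le n$ and $m=o(w/\log n)$ rows. At noise level $1$, no polynomial-time decoder recovers every output of $F$ to error $\sqrt w/10$ with probability $0.9$.
\item If Conjecture~\ref{conj} also holds, the conclusion of Theorem~\ref{thm:hard} holds for the outputs of $F$ on $\{0,1\}^k$, for any fixed $0<\delta<\beta$ and $m\le n^{-\delta}\sqrt{nw}$.
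\end{enumerate}
\end{theorem}
\begin{proof}
One-way functions give pseudorandom generators of any polynomial stretch \cite{hill}. ReLU networks simulate Boolean circuits, because $\ReLU(1-a-b)$ is the NOR of bits $a$ and $b$.

For the first statement, let $F$ stretch $k$ bits to $w$ pseudorandom bits and output them, padded with zeros. Measuring a given signal, decoding, and checking the result is a polynomial-time test. A successful decoder must therefore also succeed, with probability at least $0.8$, on a uniform $x\in\{0,1\}^w\times\{0\}^{n-w}$. Rounding its answer then gets all but $w/25$ bits right. By Fano's inequality $I(x;y\mid\Pi)=\Omega(w)$. But $\E\norm{\Pi x}^2\le nw$, so the capacity bound for the Gaussian channel gives $I(x;y\mid\Pi)\le\frac m2\log(1+nw)=o(w)$.

For the second statement, take as output layer the matrix of Theorem~\ref{thm:hard} with $w$ columns. The earlier layers sample $K_1,\dots,K_B$ from pseudorandom bits and write the nonnegative vector $z+\mathbf 1$ into the last hidden layer. An output bias of $-r$ removes the shift. As before, a successful decoder succeeds with probability $0.9-o(1)$ on truly random sets $K_j$. This is all that the proof of Theorem~\ref{thm:hard} uses.
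\end{proof}

\subsection{Conclusions and Future Work}

A subspace under any monotone nonlinearity can be compressed obliviously to nearly its own dimension and then decoded efficiently. Low distortion alone does not guarantee this. Under Conjecture~\ref{conj}, Gaussian embeddings become efficiently and stably invertible only at about $\sqrt{nk}$ rows.

Several questions remain. Our guarantees hold for each fixed signal, and uniform versions would be useful. We do not know the best coefficient of $\Delta$ in Theorem~\ref{thm:robust}, or whether the polylogarithmic dependence on $LR$ can be removed from Theorem~\ref{thm:gauss}. Theorem~\ref{thm:hard} is conditional and does not cover noiseless measurements. Finally, Theorem~\ref{thm:deep} concerns efficient recovery only. The question of Gajjar and Musco about the embedding dimension of deep smooth networks with worst-case weights, with no limit on computation, is not settled here.

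\end{document}
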